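# Dynamic Regret under Heavy-Tailed Noise Is Governed by the Drift of the Noise Law

Claude

*Autonomous unpublished manuscript*

## Abstract

Consider online convex optimization on a domain of diameter $D$, with subgradients of norm at most $G$ observed under noise whose $p$-th moment is at most $\sigma^p$, $p\in(1,2]$. The minimax dynamic regret is known to contain the term $\sigma DT^{1/p}\Lambda^{(p-1)/p}$, where $\Lambda$ is the normalized path length of the comparator. We show that this interaction is caused by changes in the distribution of the noise. If that distribution has normalized Wasserstein path length $V$, the minimax regret is, up to a logarithmic factor and the ceiling $GDT$,

$$
(G+\sigma)D\sqrt{T\Lambda}+\sigma DT^{1/p}+\sigma DT^{1/p}\cdot
\begin{cases}
\min\{\Lambda,V\}^{1-1/p},&p\le 3/2,\\
\Lambda^{2-3/p}\min\{\Lambda,V\}^{2/p-1},&p\ge 3/2.
\end{cases}
$$

The known rate is the case $V\ge\Lambda$. For i.i.d. noise, with an unknown and possibly asymmetric law, the heavy-tail cost $T^{1/p}$ is paid once, however far the comparator moves. One polynomial-time algorithm attains the rate in every dimension without knowing $G$, $\sigma$, $p$, $\Lambda$, or $V$. It cancels the noise law in a ratio of empirical characteristic functions. We also prove that a logarithmic factor is unavoidable for $p<2$, and we determine its exponent for i.i.d. noise in fixed dimension.

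## 1 Introduction

A learner that tracks a changing environment from noisy gradients has to forget old observations. A learner that faces heavy-tailed noise has to remember them, because the mean of the noise can depend on events that are seen only over long periods. This paper determines how far these two requirements conflict.

At round $t$ the learner chooses $x_t$ in a convex set of diameter $D$ and receives $g_t=s_t+\epsilon_t$. Here $s_t$ is a subgradient of the loss $\ell_t$ at $x_t$, with $\|s_t\|\le G$. Given the past, the noise $\epsilon_t$ has a law $Q_t$ with mean zero and $p$-th moment at most $\sigma^p$. For a comparator sequence $u_{1:T}$ put

$$
R_T(u_{1:T})=\sum_{t=1}^T\bigl(\ell_t(x_t)-\ell_t(u_t)\bigr),\qquad
\Lambda_T=1+\frac1D\sum_{t=2}^T\|u_t-u_{t-1}\|.
$$

The optimal regret is of order $GD\sqrt{T\Lambda_T}$ without noise (Zhang et al., 2018), and $GD\sqrt T+\sigma DT^{1/p}$ for a constant comparator (Liu, 2025). Aggarwal (2026a) showed that in general it is

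$$
\min\bigl\{GD\sqrt{T\Lambda_T}+\sigma DT^{1/p}\Lambda_T^{(p-1)/p},\ GDT\bigr\}. \tag{1.1}
$$

This is the cost of solving $\Lambda_T$ unrelated heavy-tailed problems. The instance that forces it reflects the noise law every time the comparator moves. It therefore leaves open what happens under i.i.d. noise, as in the experiments of that paper, or under noise whose law changes slowly.

We measure the movement of the noise law in the same way as that of the comparator. With $W_p$ the Wasserstein distance, the *drift* is at most $V$ if

$$
\mathbb E\sum_{t=2}^T W_p(Q_t,Q_{t-1})\le 2\sigma V. \tag{1.2}
$$

Two admissible laws are at distance at most $2\sigma$, so $V=T$ is no restriction. For i.i.d. noise, $V=0$.

**Contributions.**

- *The minimax rate for every drift.* Theorem 6.1 establishes the rate displayed in the abstract on every compact convex domain. Its form changes at $p=3/2$. For fixed $p\ne3/2$, the upper and lower bounds agree up to constants except for a factor of at most $O((\log T)^{3(2-p)/4})$ on the term $(G+\sigma)D\sqrt{T\Lambda}$. The gain over (1.1) is polynomial. For i.i.d. noise, $p=4/3$, and $\Lambda=\sqrt T$, the regret falls from $T^{7/8}$ to $\tilde O(T^{3/4})$.
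- *Adaptation.* Algorithm 1 uses none of $G,\sigma,p,\Lambda,V$. Adapting to all five adds $O(\log\log T)$ times the static rate (Theorem 5.1).
- *A reduction to bounded gradients.* Under i.i.d. noise, the observations can be converted online into vectors of norm $\tilde O(G+\sigma)$ whose total bias is $O(\sigma T^{1/p})+\tilde O((G+\sigma)\sqrt T)$. Regret guarantees for bounded linear losses, including those on intervals, then transfer (Corollary 5.2).
- *A necessary logarithm.* For $p<2$, the finite-variance tracking rate $(G+\sigma)D\sqrt{T\Lambda}$ cannot be attained exactly, even if the noise is i.i.d., symmetric, and of known law (Theorem 6.2). In fixed dimension the extra factor is $(\log T)^{1-p/2+o(1)}$ when $G=\sigma$ and $\Lambda\le T^{1-\Omega(1)}$.

| Result | Noise laws | Regret for $G=\sigma=D=1$ |
|---|---|---|
| Liu (2025) | arbitrary, with $\Lambda=1$ | $T^{1/p}$ |
| Aggarwal (2026a) | arbitrary | $T^{1/p}\Lambda^{1-1/p}$ |
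| This paper | i.i.d. | $\sqrt{T\Lambda}+T^{1/p}$ |
| This paper | $1\le V\le\Lambda$, $p\le3/2$ | $\sqrt{T\Lambda}+T^{1/p}V^{1-1/p}$ |
| This paper | $1\le V\le\Lambda$, $p\ge3/2$ | $\sqrt{T\Lambda}+T^{1/p}\Lambda^{2-3/p}V^{2/p-1}$ |

*Table 1: Minimax rates. The last three rows omit logarithmic factors.*

**Technical novelty.** One would like to clip the observations and learn the clipping bias from the past. However, that bias is a nonlinear function of the unknown $s_t$. Moreover, the learner never sees a sample of the noise alone, since every observation is shifted by a different unknown subgradient.

We divide $e^{iz\langle\omega,g_t\rangle}$ by the average of $e^{iz\langle\omega,g_r\rangle}$ over an earlier block $B$. Up to drift and sampling error, the characteristic function of the noise cancels. What remains is analytic in $z$ near zero, and its derivative there is $i\langle\omega,s_t-\bar s_B\rangle$, where $\bar s_B$ is the average subgradient on $B$. Analyticity lets us recover this derivative accurately from frequencies that are only polylogarithmically small, which keeps the variance small. Averaging over sign vectors $\omega$ makes the bounds independent of the dimension.

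The offset $\bar s_B$ is an average, so it can be estimated from noisier inputs. We obtain these by applying the same construction with a block twice as long and with lower frequencies, and so on recursively. After drift is balanced against sampling error, blocks of length $n$ contribute an error proportional to $n^{3/p-2}$. The longest blocks dominate for $p<3/2$ and the shortest for $p>3/2$, which explains the transition.

## 2 Related Work

**Dynamic regret.** The moving-comparator analysis of gradient descent is due to Zinkevich (2003), and Zhang et al. (2018) obtained the optimal rate by aggregating learners that share one gradient. Yang et al. (2016) treat noise of finite variance. The closest work is Aggarwal (2026a). We keep its restarted AdaGrad experts (Duchi et al., 2011), its AdaHedge master (de Rooij et al., 2014), and the block structure of its lower bound, and we change the vectors that the experts receive. Aggarwal (2026b) extends (1.1) to intervals. From that paper we take the device of using phases in which the observed scale grows by a power of $T$.

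**Other measures of non-stationarity.** Besbes et al. (2015) bound the variation of the losses, and Jiang et al. (2020) use a Wasserstein budget in online resource allocation. The budget (1.2) concerns only the centered noise. The losses here may change arbitrarily at every round.

**Structured heavy-tailed noise.** For a single objective, Puchkin et al. (2023) and Armacki et al. (2025) obtain faster rates from exact or approximate symmetry, or by symmetrizing against a reference gradient. Diakonikolas et al. (2023) estimate the difference of two gradients as a shift between two samples that share an additive noise law. That idea is a precursor of our comparison step, but it uses many queries of the same gradient, whereas we see each subgradient once. A related classical fact is that i.i.d. asymmetric errors bias only the intercept in robust regression (Carroll and Welsh, 1988).

**Statistical tools.** Division by an empirical characteristic function is standard in deconvolution when a separate sample of pure noise is available (Diggle and Hall, 1993; Neumann, 1997). Catoni and Giulini (2017) average scalar estimators over random directions to obtain dimension-free bounds. Our differentiation formula uses the classical construction of cutoffs by repeated convolution (Hörmander, 1983, Chapter 1). Theorem 6.2 uses two priors built from an extremal polynomial, in the manner of Lepski et al. (1999).

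## 3 Problem Setup

The domain $\mathcal X\subset\mathbb R^d$ is compact and convex, with Euclidean diameter $D>0$. Let $T\ge2$, $G,\sigma>0$, and $p\in(1,2]$. The convex losses and the comparator are fixed in advance. Each loss has a measurable subgradient selection bounded by $G$, whose value at $x_t$ is $s_t$.

The oracle selects a law $Q_t$ as a function of $x_1,g_1,\dots,g_{t-1},x_t$, draws $\epsilon_t\sim Q_t$, and returns only $g_t=s_t+\epsilon_t$. We require

$$
\int e\,dQ_t(e)=0,\qquad \int\|e\|^p\,dQ_t(e)\le\sigma^p. \tag{3.1}
$$

This is a conditional moment bound. The lower bound (1.1) holds in this class (Aggarwal, 2026a). As an example of (1.2), let $\epsilon_t=\Sigma_t\xi_t$, where the $\xi_t$ are i.i.d. with a law satisfying (3.1) and the fixed matrices $\Sigma_t$ have operator norm at most one. Then one may take $V=\frac12\sum_t\|\Sigma_t-\Sigma_{t-1}\|$.

Let $\mathcal F_t$ contain the observations and the learner's random choices through round $t$, and write $\mathbb E_{t-1}=\mathbb E[\,\cdot\mid\mathcal F_{t-1}]$. The quantities $x_t,s_t,Q_t$ are $\mathcal F_{t-1}$-measurable. By convexity,

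$$
R_T(u_{1:T})\le\sum_{t=1}^T\langle s_t,x_t-u_t\rangle\le GDT. \tag{3.2}
$$

The following standard bounds are proved in Appendix A. The first is due to Liu (2025).

**Lemma 3.1 (Raw observations).** For a deterministic set $B$ of $n$ rounds,

$$
\mathbb E\Bigl(\sum_{t\in B}\|g_t\|^2\Bigr)^{1/2}\le G\sqrt n+\sigma n^{1/p},\qquad
\mathbb E\Bigl\|\sum_{t\in B}\epsilon_t\Bigr\|\le3\sigma n^{1/p}.
$$

For $\Lambda\in[1,T]$ and $V\in[0,T]$, the minimax regret $\mathfrak R_T(\Lambda,V)$ is the infimum, over randomized learners that may know all parameters, of the supremum of $\mathbb ER_T(u_{1:T})$. The supremum is over losses, over comparators with $\Lambda_T\le\Lambda$, and over oracles that satisfy (3.1) and (1.2) against every learner.

We abbreviate the tracking, static, and drift terms by

$$
A_T(\Lambda)=(G+\sigma)D\sqrt{T\Lambda},\qquad H_T=D(G\sqrt T+\sigma T^{1/p}),
$$

$$
B_T(\Lambda,V)=\sigma DT^{1/p}\cdot
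\begin{cases}
\min\{\Lambda,V\}^{1-1/p},&p\le3/2,\\
\Lambda^{2-3/p}\min\{\Lambda,V\}^{2/p-1},&p\ge3/2,
\end{cases}
$$

with $B_T(\Lambda,0)=0$. The logarithmic factors are

$$
J=2\lceil\log_2T\rceil,\qquad \Gamma=\sqrt{\min\{d,J\}},\qquad \kappa=(\Gamma J)^{1-p/2},\qquad \chi_p=\min\Bigl\{J,\frac1{|2p-3|}\Bigr\}.
$$

The letters $c,C$ denote positive numerical constants, independent of all parameters, which may change from line to line. We write $\mathcal D=\{1,2,4,\dots\}\cap[1,T]$.

## 4 Algorithm

**Comparing an observation with a block.** With $\operatorname{sinc}y=\sin(y)/y$, define

$$
c_k=\frac{4\sin(k\pi/2)}{\pi k^2}\,\operatorname{sinc}^2\Bigl(\frac k4\Bigr)\operatorname{sinc}^J\Bigl(\frac k{2J}\Bigr),\qquad k\ge1.
$$

Fix a scale $R>0$, a round $t$, and a block $B$ of consecutive earlier rounds. For $\omega\in\{-1,1\}^d$ let

$$
e_k(x)=\exp\Bigl(\frac{ik\langle\omega,x\rangle}R\Bigr),\qquad \rho_k=\frac1{|B|}\sum_{r\in B}e_k(g_r).
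$$

Let $\tilde\rho_k$ be the projection of $\rho_k$ onto the half-plane $\{\operatorname{Re}z\ge1/2\}$. With $\mathbb E_\omega$ the uniform average over sign vectors, set

$$
Z(\omega)=R\sum_{k=1}^{16J}c_k\operatorname{Im}\frac{e_k(g_t)}{\tilde\rho_k},\qquad
\Psi_R(t,B)=\mathbb E_\omega[\omega Z(\omega)]. \tag{4.1}
$$

This vector estimates $s_t-\bar s_B$, where $\bar s_B=|B|^{-1}\sum_{r\in B}s_r$.

**The filter.** A filter is specified by $M>0$, by $L,N,a\in\mathcal D$ with $L\le N$, and by $\gamma\in\{0,1/J,2/J,\dots,3\}$. The number $M$ is a guess for $G+\sigma$. The scales of the filter are

$$
R_0=512M\Gamma J,\qquad R_n=R_0\max\{1,a(n/N)^\gamma\}\quad(n\in\mathcal D,\ L\le n\le N),
$$

and $R_n=R_L$ for $n\in\mathcal D$ with $n<L$. All of them lie in $[R_0,TR_0]$.

For $n\in\mathcal D$, split time into consecutive blocks of length $n$. For $t>n$, let $B_n(t)$ be the block preceding the one that contains $t$. Define the top level by $\hat g_t^{(2N)}=g_t$. For $n=N,N/2,\dots,1$ define

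$$
\hat g_t^{(n)}=
\begin{cases}
g_t,&t\le n,\\[2pt]
\Psi_{R_n}(t,B_n(t))+\Pi_M\Bigl(\dfrac1n\displaystyle\sum_{r\in B_n(t)}\hat g_r^{(2n)}\Bigr),&t>n,
\end{cases} \tag{4.2}
$$

where $\Pi_M$ projects onto the centered ball of radius $M$. The filter outputs $\hat g_1=0$ and, for $t\ge2$, the vector $\hat g_t=\hat g_t^{(n(t))}$. Here $n(t)$ is the largest $n\in\mathcal D$ with $n\le L$ and $n<t$.

**Experts.** A *filtered expert* runs AdaGrad on the output of one filter and restarts every $L$ rounds at a fixed point $x_0\in\mathcal X$. Within a block its update is

$$
y_{t+1}=\Pi_{\mathcal X}\bigl(y_t-D\hat g_t/\sqrt{2E_t}\bigr), \tag{4.3}
$$

where $E_t$ is the sum of $\|\hat g_r\|^2$ from the start of the block through $t$. It stays in place if $E_t=0$. A *raw expert* has only the parameter $L\in\mathcal D$ and uses $\hat g_t=g_t$. Every expert is defined from round 1 as a function of the observations, so its state can be computed at any time from the stored history.

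> **Algorithm 1 (Filtered experts with an adaptive master).** Input: $\mathcal X$, $D$, $T$, $x_0$. At round $t$:
>
> 1. Let $m_t=\max_{r<t}\|g_r\|$, with $m_1=0$. If $m_t=0$, play $x_0$, store $g_t$, and go to the next round.
> 2. Set the phase to $j=\lfloor\log_Tm_t\rfloor$. Its pool consists of all raw experts and all filtered experts with $M\in2^{\mathbb Z}\cap[T^{j-2},T^{j+2}]$.
> 3. If the phase is new, start AdaHedge on this pool with the uniform prior.
> 4. Play the average $x_t$ of the experts' points under the AdaHedge weights.
> 5. Observe and store $g_t$. Give AdaHedge the loss $\langle g_t,y_t\rangle$ for each expert's point $y_t$, and update the experts.

Each pool has $O(J^5)$ members, and the oracle is queried once per round.

**Remark 4.1 (Polynomial time).** The average in (4.1) may be replaced by an average over $d$ independent sign vectors, drawn at round $t$ and stored. Given the observations, the result is unbiased for $\Psi_R(t,B)$. Since $\|\omega\|^2=d$, its mean squared error is at most $\mathbb E_\omega Z^2$. The second-moment and bias bounds of Lemma 5.4 therefore persist, and they are the only properties of $\Psi$ used for Theorem 5.1. This version takes $\operatorname{poly}(T,d)$ elementary operations and projections.

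## 5 Upper Bounds

**Theorem 5.1 (Adaptation to both path lengths).** Assume (3.1) and (1.2). For every fixed comparator sequence, Algorithm 1 satisfies

$$
\mathbb ER_T(u_{1:T})\le\min\Bigl\{C\bigl[\kappa A_T(\Lambda_T)+\chi_pB_T(\Lambda_T,V)+(1+\log J)H_T\bigr],\ GDT\Bigr\}.
$$

When $V=0$ and the scale is known up to a constant, a single filter can be placed in front of other online algorithms.

**Corollary 5.2 (Reduction to bounded gradients).** Let $V=0$ and $G+\sigma\le M\le2(G+\sigma)$. For every learner, the filter with $L=N=\max\mathcal D$ and $a=1$ satisfies

$$
\|\hat g_t\|\le CM\Gamma J,\qquad
\mathbb E\|\mathbb E_{t-1}\hat g_t-s_t\|\le C\bigl(\kappa Mt^{-1/2}+\sigma t^{1/p-1}\bigr).
$$

Fix a comparator and an interval $I$ with last round $b$. Suppose that a deterministic algorithm guarantees $\sum_{t\in I}\langle h_t,x_t-u_t\rangle\le\varrho$ for all inputs with $\|h_t\|\le1$. When run on the rescaled output of the filter, it satisfies

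$$
\mathbb E\sum_{t\in I}\bigl(\ell_t(x_t)-\ell_t(u_t)\bigr)\le C\bigl[M\Gamma J\varrho+\kappa MD\sqrt{|I|}+\sigma D|I|\,b^{1/p-1}\bigr].
$$

For example, Cutkosky (2020) obtains $\varrho=\tilde O(D\sqrt{|I|\Lambda_I})$ on every interval, where $\Lambda_I$ is the normalized path length within $I$. The heavy-tail term above does not involve $\Lambda_I$, and it decreases as the interval moves later. For arbitrary noise laws, the corresponding term of Aggarwal (2026b) is $\sigma D|I|^{1/p}(\Lambda_I+\log^2(2T))^{1-1/p}$.

Both results are proved in Section 5.5.

### 5.1 Differentiating the ratio

**Lemma 5.3.** We have $\sum_kk^2|c_k|\le C$. Moreover, let $y,y_1,\dots,y_n$ be real numbers of absolute value at most $1/(64J)$. Put $\bar y=\frac1n\sum_ry_r$ and $\mu(z)=\frac1n\sum_re^{izy_r}$. Then $|1-\mu(k)|\le1/4$ for $1\le k\le16J$, and

$$
\Bigl|\sum_{k=1}^{16J}c_k\operatorname{Im}\frac{e^{iky}}{\mu(k)}-(y-\bar y)\Bigr|\le C4^{-J}.
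$$

*Proof.* The bound $|\operatorname{sinc}x|\le\min\{1,1/|x|\}$ gives $|c_k|\le Ck^{-4}$ and $\sum_{k>16J}|c_k|\le C8^{-J}$. The bound on $1-\mu(k)$ follows from $|e^{ix}-1|\le|x|$.

The triangle wave $\arcsin(\sin\theta)$ has Fourier series $\frac4\pi\sum_kk^{-2}\sin(k\pi/2)\sin(k\theta)$, and it equals $\theta$ on $[-\pi/2,\pi/2]$. Let $U$ be a sum of independent uniform variables, two on $[-\frac14,\frac14]$ and $J$ on $[-\frac1{2J},\frac1{2J}]$. Then $U$ is symmetric and $|U|\le1$, so

$$
\sum_{k\ge1}c_k\sin(k\theta)=\mathbb E\arcsin\sin(\theta+U)=\theta\qquad(|\theta|\le1/2). \tag{5.1}
$$

Let $F(z)=e^{izy}\sum_{j=0}^{J-1}(1-\mu(z))^j$. Expanding the powers gives a finite sum $F(z)=\sum_l\alpha_le^{iz\theta_l}$ with real $\alpha_l$ and $|\theta_l|\le1/64$. By (5.1), and because $J\ge2$,

$$
\sum_{k\ge1}c_k\operatorname{Im}F(k)=\sum_l\alpha_l\theta_l=\operatorname{Im}F'(0)=y-\bar y.
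$$

Since $|F(k)|\le2^J$, the terms with $k>16J$ contribute at most $C4^{-J}$. For $k\le16J$,

$$
\Bigl|F(k)-\frac{e^{iky}}{\mu(k)}\Bigr|=\frac{|1-\mu(k)|^J}{|\mu(k)|}\le\frac43\,4^{-J}.
$$

Summing against $|c_k|$ completes the proof. ∎

### 5.2 One comparison

Write $|Y|_\omega=(\mathbb E_\omega|Y|^2)^{1/2}$. The coordinates of $\omega$ are orthonormal, so $\mathbb E_\omega[\omega\langle\omega,x\rangle]=x$. The inequalities of Bessel and Khintchine give

$$
\|\mathbb E_\omega[\omega Y]\|\le|Y|_\omega,\qquad
\bigl(\mathbb E_\omega|\langle\omega,x\rangle|^q\bigr)^{1/q}\le\sqrt q\,\|x\|\quad(q\ge2). \tag{5.2}
$$

Let $w_t=W_p(Q_t,Q_{t-1})$ and $S(R)=M+\sigma^{p/2}R^{1-p/2}$.

**Lemma 5.4 (Error of one comparison).** Let $M\ge G+\sigma$ and $R_0\le R\le TR_0$. Let $B$ be a deterministic block of $n$ rounds before $t$, and let $\Psi=\Psi_R(t,B)$. Then

(a) $\|\Psi\|\le CR$ and $\mathbb E\|\Psi\|^2\le\mathbb E|Z|_\omega^2\le CS(R)^2$;

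(b) $\displaystyle\mathbb E\bigl\|\mathbb E_{t-1}\Psi-(s_t-\bar s_B)\bigr\|\le C\Bigl[\frac{S(R)}{\sqrt n}+\Bigl(\frac\sigma R\Bigr)^{p-1}\sum_{r=\min B+1}^t\mathbb Ew_r\Bigr]$.

*Proof of (a).* Since $|\tilde\rho_k|\ge1/2$, we have $|Z|\le CR$, and (5.2) gives $\|\Psi\|\le CR$. Using $\min\{4,x^2\}\le4x^p$ for $x\ge0$, every round $r$ satisfies

$$
\mathbb E|e_k(\epsilon_r)-1|_\omega^2\le\mathbb E\min\Bigl\{4,\frac{k^2\|\epsilon_r\|^2}{R^2}\Bigr\}\le4\Bigl(\frac{k\sigma}R\Bigr)^p\le\frac{4k^2S(R)^2}{R^2}. \tag{5.3}
$$

Also $|e_k(s_r)-1|_\omega\le kG/R$, so $(\mathbb E|e_k(g_r)-1|_\omega^2)^{1/2}\le3kS(R)/R$. The projection defining $\tilde\rho_k$ does not increase the distance to $1$. Hence

$$
\Bigl|\operatorname{Im}\frac{e_k(g_t)}{\tilde\rho_k}\Bigr|\le2|e_k(g_t)-\tilde\rho_k|\le2|e_k(g_t)-1|+\frac2n\sum_{r\in B}|e_k(g_r)-1|.
$$

Minkowski's inequality and $\sum_kk|c_k|\le C$ now prove (a).

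*Proof of (b).* Put $\varphi_{r,k}=\int e_k\,dQ_r$ and $\mu_k=\frac1n\sum_{r\in B}e_k(s_r)$. Then

$$
\mathbb E_{t-1}Z=R\sum_{k\le16J}c_k\operatorname{Im}\frac{e_k(s_t)\varphi_{t,k}}{\tilde\rho_k}.
$$

By (5.2) it suffices to bound $\mathbb E|Y|_\omega$, where $Y=\mathbb E_{t-1}Z-\langle\omega,s_t-\bar s_B\rangle$.

*Step 1: exceptional directions.* Fix the history before round $t$. Call $\omega$ *good* if each of the numbers

$$
|\langle\omega,s_r\rangle|\quad(r\in B\cup\{t\}),\qquad \int|\langle\omega,e\rangle|\,dQ_t(e)
$$

is at most $R/(64J)$. This threshold is at least $8M\Gamma$. If $d\le J$, every $\omega$ is good by Cauchy–Schwarz. If $d>J$, then by (5.2) and Minkowski's inequality each number has $L^{4J}(\omega)$ norm at most $2M\sqrt J$. It therefore exceeds the threshold with probability at most $4^{-4J}$. There are at most $T+1\le2^J$ numbers, so the bad directions have probability at most $16^{-J}$.

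Using $|Z|\le CR$ and (5.2) with $q=4$,

$$
|Y\mathbf 1_{\rm bad}|_\omega\le CR4^{-J}+CG2^{-J}\le CM/T.
$$

The last step holds because $2^J\ge T^2$ and $R\le TR_0\le CMT^2$.

*Step 2: cancellation of the noise law.* Let $\omega$ be good and $k\le16J$. Both $\mu_k$ and $\varphi_{t,k}$ have modulus at most one and are within $1/4$ of $1$, so $\operatorname{Re}(\varphi_{t,k}\mu_k)\ge1/2$. Thus $\tilde\rho_k$ is no farther from $\varphi_{t,k}\mu_k$ than $\rho_k$ is, and

$$
\Bigl|\frac{\varphi_{t,k}}{\tilde\rho_k}-\frac1{\mu_k}\Bigr|=\frac{|\varphi_{t,k}\mu_k-\tilde\rho_k|}{|\tilde\rho_k||\mu_k|}\le3|\varphi_{t,k}\mu_k-\rho_k|.
$$

Apply Lemma 5.3 with $y=\langle\omega,s_t\rangle/R$ and $y_r=\langle\omega,s_r\rangle/R$. Together with Step 1, it gives

$$
|Y|_\omega\le3R\sum_{k\le16J}|c_k|\,|\varphi_{t,k}\mu_k-\rho_k|_\omega+CM/T. \tag{5.4}
$$

*Step 3: sampling error and drift.* Decompose

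$$
\varphi_{t,k}\mu_k-\rho_k=\frac1n\sum_{r\in B}e_k(s_r)\bigl(\varphi_{r,k}-e_k(\epsilon_r)\bigr)+\frac1n\sum_{r\in B}e_k(s_r)(\varphi_{t,k}-\varphi_{r,k}).
$$

For each fixed $\omega$, the first sum consists of martingale differences. By orthogonality and (5.3), the first term has expected $|\cdot|_\omega$ norm at most $2kS(R)/(R\sqrt n)$.

For the second term, fix the realized laws and let $(e,e')$ be an optimal $W_p$ coupling of $Q_t$ and $Q_r$, with expectation $\mathbb E'$. Put $x=k\langle\omega,e\rangle/R$ and $x'=k\langle\omega,e'\rangle/R$. Both laws have mean zero, so

$$
\varphi_{t,k}-\varphi_{r,k}=\mathbb E'\bigl[e^{ix}-e^{ix'}-i(x-x')\bigr]=i\,\mathbb E'\int_{x'}^x(e^{iz}-1)\,dz.
$$

The integral has modulus at most

$$
|x-x'|\min\{2,|x|+|x'|\}\le2|x-x'|(|x|+|x'|)^{p-1}.
$$

Apply Minkowski's inequality, Cauchy–Schwarz in $\omega$, and (5.2) with $q=4$, noting that $4(p-1)\le4$. Hölder's inequality under the coupling then gives

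$$
|\varphi_{t,k}-\varphi_{r,k}|_\omega\le C\Bigl(\frac kR\Bigr)^p\mathbb E'\bigl[\|e-e'\|(\|e\|+\|e'\|)^{p-1}\bigr]\le C\Bigl(\frac kR\Bigr)^p\sigma^{p-1}W_p(Q_t,Q_r).
$$

Finally, $W_p(Q_t,Q_r)\le w_{r+1}+\dots+w_t$. Insert both estimates into (5.4), and use $\sum_kk^2|c_k|\le C$ and $M/T\le S(R)/\sqrt n$. ∎

### 5.3 Bias of the filter

**Proposition 5.5.** Assume (3.1) and (1.2). A filter with $M\ge G+\sigma$ satisfies $\mathbb E\|\hat g_t\|^2\le CS(R_L)^2$ for all $t$, and $\sum_t\mathbb E\|\mathbb E_{t-1}\hat g_t-s_t\|\le C\Delta$, where

$$
\Delta=\sigma TN^{1/p-1}+\sum_{n\in\mathcal D,\ L\le n\le N}\Bigl[\frac{TS(R_n)}{\sqrt n}+n\sigma V\Bigl(\frac\sigma{R_n}\Bigr)^{p-1}\Bigr].
$$

*Proof.* For $t\ge2$, the output is a comparison at scale $R_L$ plus a vector of norm at most $M$. The first claim follows from Lemma 5.4(a).

Let

$$
b_t^{(n)}=\mathbb E_{t-1}\hat g_t^{(n)}-s_t,\qquad \zeta_t^{(n)}=\hat g_t^{(n)}-\mathbb E_{t-1}\hat g_t^{(n)},\qquad \beta_n=\sum_t\mathbb E\|b_t^{(n)}\|.
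$$

Raw observations are unbiased, so $\beta_{2N}=0$ and $b_t^{(n)}=0$ for $t\le n$.

Let $n\le N$, $t>n$, and $B=B_n(t)$. The projected average in (4.2) is $\mathcal F_{t-1}$-measurable, and $\Pi_M$ does not increase the distance to $\bar s_B$. Therefore

$$
\|b_t^{(n)}\|\le\bigl\|\mathbb E_{t-1}\Psi_{R_n}(t,B)-(s_t-\bar s_B)\bigr\|+\frac1n\sum_{r\in B}\|b_r^{(2n)}\|+\Bigl\|\frac1n\sum_{r\in B}\zeta_r^{(2n)}\Bigr\|. \tag{5.5}
$$

We take expectations and sum each of the three terms over $t$.

In Lemma 5.4(b), a given $w_r$ occurs for at most $2n$ values of $t$. The first terms thus sum to at most $C[TS(R_n)/\sqrt n+n\sigma V(\sigma/R_n)^{p-1}]$.

A given round $r$ lies in $B_n(t)$ for at most $n$ values of $t$. The second terms thus sum to at most $\beta_{2n}$, with coefficient one.

For the third term there are two cases. If $n=N$ or $t\le3n$, level $2n$ equals $g_r$ throughout $B$, and Lemma 3.1 bounds the expectation by $3\sigma n^{1/p-1}$. Otherwise each $\zeta_r^{(2n)}$ with $r\in B$ is a centered comparison at scale $R_{2n}$. Orthogonality and Lemma 5.4(a) then give the bound $CS(R_{2n})/\sqrt n$.

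For $n<N$ we obtain

$$
\beta_n\le\beta_{2n}+C\Bigl[\frac{TS(R_n)}{\sqrt n}+\frac{TS(R_{2n})}{\sqrt{2n}}+n\sigma V\Bigl(\frac\sigma{R_n}\Bigr)^{p-1}+\sigma n^{1/p}\Bigr].
$$

For $n=N$ the same holds without the term in $R_{2n}$, and with $\sigma TN^{1/p-1}$ as the last term. Since $\sum_{n\in\mathcal D,\,n\le N}n^{1/p}\le CN^{1/p}\le CTN^{1/p-1}$, iteration gives $\beta_L\le C\Delta$. This covers the output at rounds $t>L$.

Round 1 has bias at most $G\le\Delta$. For $n\in\mathcal D$ with $n<L$, the rounds $n<t\le2n$ use level $n$ and the block $B=\{1,\dots,n\}$, on which level $2n$ is raw. By (5.5), their total expected bias is at most

$$
C\bigl[\sqrt n\,S(R_L)+n\sigma V(\sigma/R_L)^{p-1}+\sigma n^{1/p}\bigr].
$$

The sum of these geometric series over $n<L$ is at most $C\Delta$. ∎

### 5.4 One expert

The next lemma is the block inequality of Aggarwal (2026a), restricted to an interval. Appendix A checks that the restriction is harmless.

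**Lemma 5.6.** For every realization and every interval $I$, an expert satisfies

$$
\sum_{t\in I}\langle\hat g_t,y_t-u_t\rangle\le\sqrt2\sum_B(D+P_B)\Bigl(\sum_{t\in B}\|\hat g_t\|^2\Bigr)^{1/2},
$$

where $B$ ranges over all its restart blocks and $P_B$ is the comparator path length inside $B$.

Call a random interval $I$ *predictable* if $\{t\in I\}\in\mathcal F_{t-1}$ for all $t$.

**Proposition 5.7 (A suitable expert).** Let $G+\sigma\le M\le2(G+\sigma)$, $\Lambda\in[1,T]$, and $V\in[0,T]$. There is an expert, either raw or filtered with this $M$, that depends only on the parameters and has the following property. Under (3.1) and (1.2), for every learner, every comparator with $\Lambda_T\le\Lambda$, and every predictable interval $I$,

$$
\mathbb E\sum_{t\in I}\langle s_t,y_t-u_t\rangle\le C\bigl[\kappa A_T(\Lambda)+H_T+\chi_pB_T(\Lambda,V)\bigr].
$$

*Proof.* Let $L$ be the largest element of $\mathcal D$ not exceeding $T/\Lambda$. Then $\sum_B(D+P_B)\le D(T/L+\Lambda)\le2DT/L$. Since $\mathbf 1_{t\in I}(y_t-u_t)$ is $\mathcal F_{t-1}$-measurable, Lemma 5.6 gives

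$$
\mathbb E\sum_{t\in I}\langle s_t,y_t-u_t\rangle\le\frac{CDT}L\max_B\mathbb E\Bigl(\sum_{t\in B}\|\hat g_t\|^2\Bigr)^{1/2}+D\sum_t\mathbb E\|\mathbb E_{t-1}\hat g_t-s_t\|. \tag{5.6}
$$

If $V\ge\Lambda$, take the raw expert. It has no bias, and Lemma 3.1 bounds (5.6) by

$$
C\bigl(GD\sqrt{T\Lambda}+\sigma DT^{1/p}\Lambda^{1-1/p}\bigr)\le C\bigl(A_T(\Lambda)+B_T(\Lambda,V)\bigr).
$$

Suppose now that $V<\Lambda$. For a filtered expert, Proposition 5.5 and Jensen's inequality bound (5.6) by $CDTS(R_L)/\sqrt L+CD\Delta\le CD\Delta$. It remains to choose $N,a,\gamma$ and to bound $\Delta$.

Let $N$ be the largest element of $\mathcal D$ not exceeding $T/\max\{1,V\}$, so that $N\ge L$. The scales that balance sampling error against drift are

$$
R_n^\star=\sigma\,(n^3V^2/T^2)^{1/p}.
$$

Since $NV\le T$, we have $R_N^\star\le\sigma N^{1/p}\le R_0T/2$. Let $a$ be the least element of $\mathcal D$ with $aR_0\ge R_N^\star$, and let $\gamma$ be the largest grid value not exceeding $3/p$. The ratio of $(n/N)^\gamma$ to $(n/N)^{3/p}$ lies in $[1,T^{1/J}]\subset[1,2]$. Either $a=1$ and all scales equal $R_0$, or $aR_0<2R_N^\star$. In both cases,

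$$
R_n^\star\le R_n\le\max\{R_0,4R_n^\star\}\qquad(L\le n\le N).
$$

Also $S(R_0)\le C\kappa M$. The $n$-th summand of $\Delta$ is therefore at most

$$
\frac{C\kappa MT}{\sqrt n}+C\sigma T\Bigl(\frac VT\Bigr)^{2/p-1}n^{3/p-2},
$$

where the second part is absent if $V=0$. The first parts sum to at most $C\kappa MT/\sqrt L\le C\kappa A_T(\Lambda)/D$.

The second parts form a geometric sequence with ratio $2^{3/p-2}$ and at most $J$ terms. Their sum is thus at most $C\chi_p$ times the largest term.

- If $p\le3/2$, the largest term is at $n=N\le T/V$. It is at most $C\sigma T^{1/p}V^{1-1/p}$.
- If $p\ge3/2$, the largest term is at $n=L>T/(2\Lambda)$. It is at most $C\sigma T^{1/p}\Lambda^{2-3/p}V^{2/p-1}$.

In both cases it is at most $CB_T(\Lambda,V)/D$. Finally, because $V<\Lambda$,

$$
\sigma TN^{1/p-1}\le2\sigma T^{1/p}\max\{1,V\}^{1-1/p}\le2\bigl(H_T+B_T(\Lambda,V)\bigr)/D.\qquad∎
$$

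### 5.5 Proofs of Theorem 5.1 and Corollary 5.2

We use the following bound for AdaHedge (de Rooij et al., 2014), in the form proved by Aggarwal (2026a). With $k$ experts, the uniform prior, and arbitrary real losses, its regret against each expert after any number of rounds is at most

$$
\frac{\sqrt5}2(1+\log k)\Bigl(\sum_tr_t^2\Bigr)^{1/2},
$$

where $r_t$ is the range of the losses at round $t$. In Algorithm 1, $r_t\le D\|g_t\|$.

*Proof of Theorem 5.1.* Let $M$ be the power of two in $[G+\sigma,2(G+\sigma))$, and let $j_0=\lfloor\log_T(M/T)\rfloor$. The sequence $m_t$ is nondecreasing and $m_t$ is $\mathcal F_{t-1}$-measurable. The horizon therefore splits into three predictable intervals, and we bound the sum in (3.2) on each.

*Early rounds* have $m_t=0$ or phase below $j_0$, and hence $m_t<M/T$. Every early observation except possibly the last has norm below $M/T$. By predictability and Lemma 3.1,

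$$
\mathbb E\sum_{\rm early}\langle s_t,x_t-u_t\rangle=\mathbb E\sum_{\rm early}\langle g_t,x_t-u_t\rangle\le D\bigl(M+\mathbb E\max_t\|g_t\|\bigr)\le CH_T.
$$

*Late rounds* have phase above $j_0+3$. They occur only if some $\|g_t\|$ exceeds $MT^2$. Since $\mathbb E\|g_t\|\le M$, this has probability at most $1/T$. Their expected contribution is at most $GD\le H_T$.

*Middle rounds* have phase $j\in\{j_0,\dots,j_0+3\}$. For these phases $T^{j-2}\le M\le T^{j+2}$, so each of the four pools contains the expert $y_t$ of Proposition 5.7 for $\Lambda=\Lambda_T$. Applying the AdaHedge bound in each phase, and then Lemma 3.1,

$$
\mathbb E\sum_{\rm middle}\langle s_t,x_t-y_t\rangle=\mathbb E\sum_{\rm middle}\langle g_t,x_t-y_t\rangle\le C(1+\log J)H_T.
$$

Proposition 5.7 bounds $\mathbb E\sum_{\rm middle}\langle s_t,y_t-u_t\rangle$. Adding these estimates proves the first bound, and (3.2) gives the ceiling. ∎

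*Proof of Corollary 5.2.* All scales equal $R_0$, so Lemma 5.4(a) gives the norm bound. For $t\ge2$ we have $n(t)<t\le2n(t)$. The block used is $\{1,\dots,n(t)\}$, and the next level is raw on it. The bias bound follows from (5.5), Lemma 5.4(b), and Lemma 3.1. At $t=1$ it is immediate.

For the last claim, apply the assumed guarantee to $h_t=\hat g_t/(CM\Gamma J)$ and add $D$ times the bias on $I$. To sum the bias, note that for $\alpha\in[1/2,1]$,

$$
\sum_{t\in I}t^{\alpha-1}\le\frac{b^\alpha-(b-|I|)^\alpha}\alpha\le2|I|\,b^{\alpha-1}.
$$

Use this with $\alpha=1/2$ and $\alpha=1/p$, together with $|I|\le b$. ∎

## 6 Lower Bounds

**Theorem 6.1 (Minimax regret).** On every compact convex domain of diameter $D>0$, for all $\Lambda\in[1,T]$ and $V\in[0,T]$, with $A=A_T(\Lambda)$ and $B=B_T(\Lambda,V)$,

$$
c\min\{A+H_T+B,\ GDT\}\le\mathfrak R_T(\Lambda,V)\le C\min\{\kappa A+H_T+\chi_pB,\ GDT\}.
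$$

By Theorem 5.1, Algorithm 1 is thus within a factor $O(\log T)$ of the minimax value, simultaneously for all parameters and dimensions. The next result shows that $\kappa$ cannot be replaced by a constant when $p<2$.

**Theorem 6.2 (A necessary logarithm).** If $T/\Lambda\ge16$, then

$$
\mathfrak R_T(\Lambda,0)\ge c\min\{G,\sigma\}\,D\sqrt{T\Lambda}\,\Bigl(\frac{\log(T/\Lambda)}{\log\log(T/\Lambda)}\Bigr)^{1-p/2}.
$$

This holds for i.i.d. noise with a single symmetric law, which may be disclosed to the learner.

The proof is in Appendix B. For fixed $d$ and $\varepsilon>0$, with $G=\sigma$ and $\Lambda\le T^{1-\varepsilon}$, the two theorems identify the i.i.d. minimax regret as

$$
\sigma D\bigl[T^{1/p}+\sqrt{T\Lambda}\,(\log T)^{1-p/2}\bigr]
$$

up to a factor $O((\log\log T)^{1-p/2})$.

Both lower bounds use the blocking argument of Zhang et al. (2018) and Aggarwal (2026a), with an added charge for changing the noise law.

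**Lemma 6.3 (Testing on blocks).** Let $1\le K\le\Lambda$ be an integer, let $L=\lfloor T/K\rfloor$, and let $m\ge0$. For $\nu=\pm1$, let $\mu_\nu$ be a law on $[-G,G]$ with mean $\nu m$, and let $Q_\nu$ be a law on $\mathbb R$ satisfying (3.1). If

$$
(K-1)W_p(Q_+,Q_-)\le2\sigma V,\qquad \operatorname{KL}(\mu_+*Q_+\,\|\,\mu_-*Q_-)\le\frac1{2L},
$$

then $\mathfrak R_T(\Lambda,V)\ge mDT/8$.

*Proof.* Choose two points of $\mathcal X$ at distance $D$, written $\bar x\pm Dv/2$ with $\|v\|=1$, and let $z(x)=\langle v,x-\bar x\rangle$. Every $x\in\mathcal X$ is within $D$ of both points, so $|z(x)|\le D/2$.

Divide the first $KL\ge T/2$ rounds into $K$ blocks of length $L$, and give each block an independent uniform sign. In a block with sign $\nu$, draw $\theta_t\sim\mu_\nu$ and $\xi_t\sim Q_\nu$ independently at each round, and set

$$
\ell_t(x)=\theta_tz(x),\qquad \epsilon_t=\xi_tv,\qquad u_t=\bar x-\nu Dv/2.
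$$

In the remaining rounds the loss is zero, and the comparator and the noise law stay unchanged. Each realization of the signs and of the slopes $\theta_t$ is an admissible instance with fixed losses.

Consider a round $t$ in a block with sign $\nu$. Given the signs, $\theta_t$ is independent of $x_t$. The expected regret of the round is therefore $m\,\mathbb E[\nu z(x_t)+D/2]$. Only observations in the current block depend on $\nu$, so the laws of the learner's information under $\nu=\pm1$ have relative entropy at most $1/2$. By Pinsker's inequality their total variation distance is at most $1/2$. Hence $\mathbb E[\nu z(x_t)]\ge-D/4$.

The regret averaged over instances is thus at least $KLmD/4\ge mDT/8$, and some instance attains the average. ∎

*Proof of Theorem 6.1.* For the upper bound, play the expert of Proposition 5.7 and use (3.2). For the lower bound, we apply Lemma 6.3 to three families, using $L\le T/K$ throughout.

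*Exact gradients.* Take $Q_\pm=\delta_0$ and $m=G/(4\sqrt L)$, and let $\mu_\nu$ be supported on $\{-G,G\}$. With $x=m/G$, the relative entropy is at most the chi-squared divergence $4x^2/(1-x^2)\le1/(2L)$. With $K=\lfloor\Lambda\rfloor$ this gives $\mathfrak R_T(\Lambda,V)\ge cGD\sqrt{T\Lambda}$.

*Gaussian noise.* Take $Q_\pm=\mathcal N(0,\sigma^2)$ and $\mu_\nu=\delta_{\nu m}$, with $m=\min\{G,\sigma/(2\sqrt L)\}$. The relative entropy is $2m^2/\sigma^2\le1/(2L)$. With $K=\lfloor\Lambda\rfloor$ this gives $\mathfrak R_T(\Lambda,V)\ge c\min\{GDT,\sigma D\sqrt{T\Lambda}\}$.

*Shifted outliers.* We claim that for every integer $1\le K\le\Lambda$ and every $\vartheta\in(0,1]$ with $(K-1)\vartheta\le V$,

$$
\mathfrak R_T(\Lambda,V)\ge c\min\bigl\{GDT,\ \sigma DT^{1/p}K^{1-1/p}\vartheta^{2/p-1}\bigr\}. \tag{6.1}
$$

If $\vartheta^2L<1$, then $L^{1/p-1}\vartheta^{2/p-1}\le L^{-1/2}$, and the Gaussian family with this $K$ proves (6.1). Otherwise set

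$$
q=\frac1{\vartheta^2L},\qquad \tau=\min\Bigl\{\frac\sigma{2q^{1/p}},\frac{2G}{q\vartheta}\Bigr\},\qquad
m=\frac{q\tau\vartheta}2=\min\Bigl\{G,\frac\sigma4L^{1/p-1}\vartheta^{2/p-1}\Bigr\}.
$$

Let $\beta\sim\operatorname{Bernoulli}(q)$ and $\zeta\sim\mathcal N(0,1)$ be independent. Take $\mu_\nu=\delta_{\nu m}$, and let $Q_\nu$ be the law of the centered variable

$$
\tau\beta\zeta+\frac{\nu\tau\vartheta}2(\beta-q).
$$

Since $\|\beta\zeta\|_{L^p}\le q^{1/p}$ and $\|\beta-q\|_{L^p}\le2q^{1/p}$, this variable has $L^p$ norm at most $2\tau q^{1/p}\le\sigma$. Using the same $(\beta,\zeta)$ for both signs gives

$$
W_p(Q_+,Q_-)\le2\tau\vartheta q^{1/p}\le\sigma\vartheta,
$$

so the drift condition holds. The observation is $\tau\beta(\zeta+\nu\vartheta/2)$, and the relative entropy between its two laws is $q\vartheta^2/2=1/(2L)$. Lemma 6.3 now gives (6.1).

The choice $K=\vartheta=1$ yields the term $\sigma DT^{1/p}$. For $V>0$, two further choices yield $B_T(\Lambda,V)$.

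- For $p\le3/2$, use few large changes: $\vartheta=1$ and $K=\max\{1,\lfloor\min\{\Lambda,V\}\rfloor\}$.
- For $p\ge3/2$, use many small changes: $K=\lfloor\Lambda\rfloor$ and $\vartheta=\min\{1,V/\Lambda\}$.

Each summand of $A+H_T+B$, capped at $GDT$, is now a lower bound up to a constant. Taking their maximum proves the theorem. ∎

## 7 Conclusion

The polynomial interaction between heavy tails and comparator movement in (1.1) requires the noise law to move as well. With a fixed law, tracking costs almost what it costs under finite variance, and the heavy tail adds one static term. The Wasserstein path length of the law determines the rate between these extremes, with a change of form at $p=3/2$.

Some logarithmic questions remain. These are the factor $\chi_p$ at $p=3/2$, the exact power of $\log T$ when the dimension grows, and the $\log\log T$ cost of adaptation. Our bounds hold in expectation and use conditional moments, whereas the upper bound in (1.1) needs only unconditional ones. Algorithm 1 also stores its history and needs $T$, and we have not optimized its running time.

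## Appendix A Proofs of Lemmas 3.1 and 5.6

*Proof of Lemma 3.1.* By the triangle inequality and the comparison of $\ell_2$ with $\ell_p$,

$$
\Bigl(\sum_{t\in B}\|g_t\|^2\Bigr)^{1/2}\le G\sqrt n+\Bigl(\sum_{t\in B}\|\epsilon_t\|^p\Bigr)^{1/p}.
$$

Jensen's inequality gives the first bound.

For the second, let $\tau=\sigma n^{1/p}$. Split $\epsilon_t$ into $\epsilon_t\mathbf 1_{\|\epsilon_t\|\le\tau}$ and $\epsilon_t\mathbf 1_{\|\epsilon_t\|>\tau}$, and center each part conditionally. The two centerings cancel. By orthogonality, the sum of the first parts has $L^2$ norm at most $(n\sigma^p\tau^{2-p})^{1/2}=\tau$. The sum of the second parts has $L^1$ norm at most $2n\sigma^p\tau^{1-p}=2\tau$. ∎

*Proof of Lemma 5.6.* Fix a restart block $B$ and let $E_B=\sum_{t\in B}\|\hat g_t\|^2$. Define $y_{t+1}$ by (4.3) also at the last round of $B$. Nonexpansiveness of the projection gives, with $0/0=0$,

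$$
\langle\hat g_t,y_t-u_t\rangle\le\frac{\sqrt{E_t}}{\sqrt2D}\bigl(\|y_t-u_t\|^2-\|y_{t+1}-u_t\|^2\bigr)+\frac{D\|\hat g_t\|^2}{2\sqrt{2E_t}}.
$$

Sum over the interval $I\cap B$. The $E_t$ are nondecreasing, all distances are at most $D$, and

$$
\|y_t-u_t\|^2-\|y_t-u_{t-1}\|^2\le2D\|u_t-u_{t-1}\|.
$$

Summation by parts therefore bounds the first terms by $\sqrt{E_B}\,(D+2P_B)/\sqrt2$. Each ratio $\|\hat g_t\|^2/\sqrt{E_t}$ is at most twice the increment of $\sqrt{E_t}$, so the second terms sum to at most $D\sqrt{E_B}/\sqrt2$. The total is at most $\sqrt2(D+P_B)\sqrt{E_B}$. Summing over blocks proves the lemma. ∎

## Appendix B Proof of Theorem 6.2

We choose a noise law that erases all frequencies outside $[-1,1]$. We then construct two laws for the slopes whose means differ, but whose characteristic functions differ on $[-1,1]$ mainly near the origin.

Let $K=\lfloor\Lambda\rfloor$ and $L=\lfloor T/K\rfloor$, so that $T/(2\Lambda)\le L\le2T/\Lambda$. If $L$ is below a numerical constant, the Gaussian family of Section 6 proves the claim. Otherwise let $n$ be the largest odd integer with $n(3n)^{2n}\le\sqrt L$. Then $n\ge3$ and $n\ge c\log L/\log\log L$. We work at unit scale and rescale at the end.

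**The noise law.** Let $f_0$ be the density proportional to $y\mapsto\int_{y-1}^{y+1}\operatorname{sinc}^4(r/4)\,dr$. It is even, it lies between $c/(1+y^4)$ and $C/(1+y^4)$, and its characteristic function vanishes outside $[-1,1]$. Let $Q$ have density

$$
f(y)=(1-n^{-p})f_0(y)+n^{-p-1}f_0(y/n).
$$

Its $p$-th absolute moment is at most $C_1^p$ for a numerical $C_1\ge1$, and its second moment is at most $Cn^2$. Its characteristic function $\varphi$ therefore satisfies $|\varphi'|\le C$ and $|\varphi''|\le Cn^2$, and it vanishes outside $[-1,1]$. For every law $\mu$ on $[-1,1]$, the density of $\mu*Q$ at $y$ is at least

$$
\frac{cn^{-p-1}}{1+y^4/n^4}. \tag{B.1}
$$

**A trigonometric polynomial.** Let $\mathsf T_n$ be the Chebyshev polynomial of degree $n$, and put

$$
x(t)=n\sin\frac t{2n},\qquad P(t)=\frac{2\,\mathsf T_n(x(t))^2}{n^2x(t)}.
$$

Since $n$ is odd, $\mathsf T_n(x)^2=\sin^2(n\arcsin x)$, and $\mathsf T_n(x)^2/x$ is an odd polynomial of degree $2n-1$. Thus, with real coefficients $b_j$,

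$$
P(t)=\sum_{j=1}^{2n}b_j\sin\frac{jt}{2n},\qquad \sum_j\frac{jb_j}{2n}=P'(0)=1.
$$

By the Chebyshev recurrence, the absolute values of the coefficients of $\mathsf T_n$ sum to at most $3^n$. The sum of absolute Fourier coefficients is submultiplicative and equals $n$ for $x(t)$. Hence $\Omega:=\sum_j|b_j|\le(3n)^{2n}$.

On the complex disc $|t|\le4/3$ we have $0.49|t|\le|x(t)|\le0.51|t|$. On this disc, $w(t)=\arcsin x(t)$ is analytic, real on the real axis, and satisfies $w(0)=0$ and $|w'|\le1$. If also $|\operatorname{Im}t|\le1/n$, then $|\operatorname{Im}(nw(t))|\le1$, so $|\sin(nw(t))|\le2\min\{1,n|t|\}$. Consequently,

$$
|P(t)|\le\frac C{n(1+n|t|)}.
$$

Cauchy's estimate on circles of radius $1/n$ gives $|P^{(k)}(t)|\le Cn^{k-1}/(1+n|t|)$ for $t\in[-1,1]$ and $k\le2$. Therefore

$$
\int_{-1}^1|P^{(k)}(t)|^2\,dt\le Cn^{2k-3},\qquad k=0,1,2. \tag{B.2}
$$

**The laws of the slopes.** For $0<m\le1/\Omega$ and $\nu=\pm1$, define

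$$
\mu_\nu\Bigl(\Bigl\{\pm\frac j{2n}\Bigr\}\Bigr)=\frac{|b_j|}{2\Omega}\pm\frac{\nu mb_j}2,\qquad j=1,\dots,2n,
$$

with matching signs on the two sides. These are probability laws on $[-1,1]$ with means $\nu m$. Their characteristic functions differ by $2imP$.

Let $f_\pm$ be the densities of $\mu_\pm*Q$. The Fourier transform of $f_+-f_-$ is $2im\varphi P$, which is twice continuously differentiable and supported in $[-1,1]$. By (B.2) and the bounds on $\varphi$,

$$
\int|\varphi P|^2\le Cn^{-3},\qquad \int|(\varphi P)''|^2\le Cn.
$$

Bounding relative entropy by the chi-squared divergence, and using (B.1) and Plancherel's identity,

$$
\begin{aligned}
\operatorname{KL}(f_+\|f_-)&\le Cn^{p+1}\int\Bigl(1+\frac{y^4}{n^4}\Bigr)(f_+-f_-)^2\,dy\\
&\le Cn^{p+1}m^2\int\bigl(|\varphi P|^2+n^{-4}|(\varphi P)''|^2\bigr)\,dt\ \le\ C_2m^2n^{p-2}
\end{aligned}
$$

for a numerical $C_2\ge1$.

Take $m=n^{1-p/2}/\sqrt{2C_2L}$. The choice of $n$ ensures $m\Omega\le1$, and the relative entropy is at most $1/(2L)$. Multiply the slopes and the noise by $\min\{G,\sigma\}/C_1$. This makes both admissible and leaves the relative entropy unchanged. The noise law is the same for both signs, so Lemma 6.3 applies with $V=0$ and gives

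$$
\mathfrak R_T(\Lambda,0)\ge c\min\{G,\sigma\}\,DT\,\frac{n^{1-p/2}}{\sqrt L}.
$$

The bounds on $L$ and $n$ complete the proof. ∎
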